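# One Player, Every Task: Optimal Attack Cost Lower Bounds for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Zhou showed that perturbing the observed losses can make any adversarial bandit player with regret $O(T^\alpha)$ select a target arm almost always. The attack costs $O(T^\alpha)$ when the target's loss is bounded away from its maximum. Their matching lower bound concerns a single task, and they asked how a player can defend against such promotion. For every $\alpha\in(1/2,1)$, we construct a player with regret $T^\alpha$ against which moving a fixed fraction of the selections costs $\Omega(T^\alpha)$ on **every** task, for every target and every adaptive attacker. This rate is optimal. If the attacker may also choose when the selections are counted, the optimal rate drops to $\Theta(T^\alpha/(K\log T))$ for $K$ arms.

## 1 Introduction

A bandit algorithm that runs a recommender system decides how exposure is divided among products. A seller who forges feedback wants a larger share, and may be indifferent to the system's regret. The operator therefore needs to know how much forgery it takes to change the shares.

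Ma and Zhou (2023) introduced this threat for adversarial bandits and gave attacks that work against all no-regret players. They also exhibited one task on which attacking Exp3 costs $\Omega(T^\alpha)$. They observed that preserving regret under attack, as in Yang et al. (2020), need not preserve the shares, and left the design of a defense open. A defense amounts to a lower bound on the attack cost that holds for one player on all tasks simultaneously.

We determine how large such a bound can be. (1) We show that Exp3 gives no such bound: on some task, any budget tending to infinity hijacks it. (2) We construct a player for which the $\Omega(T^\alpha)$ bound holds on every task, with no logarithmic loss. (3) We show that protecting every deadline, and not only the horizon $T$, has optimal price $\Theta(T^\alpha/(K\log T))$. The matching attack also shows that the logarithmic factor in the corruption term of Yang et al. is necessary.

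## 2 Preliminaries

There are $K\ge2$ arms and a known horizon $T$. A *task* is a sequence of loss functions $\mathcal L_t:[K]\to[0,1]$ fixed before play. In round $t$ the player selects $a_t$ and observes only $\ell_t=\mathcal L_t(a_t)$. For an interval $I$, write $L_I(a)=\sum_{t\in I}\mathcal L_t(a)$. Let $N_\tau(a)$ count the selections of $a$ in the first $\tau$ rounds.

**Definition 2.1 (Regret).** A player has regret at most $R$ if $\mathbf E\sum_t\mathcal L_t(a_t)-\min_aL_{[1,T]}(a)\le R$ on every task.

We use two standard results.

- **Exp3.S** (Auer et al., 2002, Section 8). On any fixed sequence of at most $n$ rounds, this algorithm has expected regret $O(\sqrt{nK\ln(nK)})$ against every arm sequence with at most two switches.
- **Follow the regularized leader** (see Shalev-Shwartz, 2012). Let $\psi\ge0$ be 1-strongly convex for a norm, and let $p_t$ minimize $\psi(p)+\sum_{u<t}\langle p,y_u\rangle$ over the simplex. Then $\sum_t\langle p_t-p,y_t\rangle\le\psi(p)+\sum_t\|y_t\|_*^2$ for every $p$ in the simplex.

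### 2.1 Motivation: One Hard Task Is Not a Defense

The victim in Ma and Zhou's lower bound is Exp3 with learning rate $\eta=T^{-\alpha}$. It selects $a$ with probability $\pi_t(a)\propto\exp(-\eta\sum_{u<t}\ell_u\mathbf 1[a_u=a]/\pi_u(a))$. On other tasks, this victim is almost free to attack.

**Example 1.** Let $K=2$, $\alpha\in[1/2,1)$ and $x=\ln(1/\eta)$. Let $h\le\ln\ln T$ tend to infinity arbitrarily slowly. The loss vector is

- $(0,1)$ for $\lfloor(x-5h)/\eta\rfloor$ rounds,
- then $(0,0)$ for $\lfloor2h/\eta\rfloor$ rounds,
- then $(1,0)$ for $\lfloor(x-4h)/\eta\rfloor$ rounds,
- and $(0,0)$ afterwards.

Without attack, Exp3 selects arm 1 in $o(T)$ rounds in expectation. An attacker with budget $e^{6h}$, who reports loss 1 for arm 2 during the second phase, raises this to $T-o(T)$.

An arm is cheap to tamper with while it is rarely played, and the damage remains when the arm becomes competitive again. A defense has to prevent this. All proofs, including that of the example, are in the appendix.

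## 3 The Defense Problem Formulation

**(Attacker Knowledge).** The attacker knows the task, the player's algorithm, and all random choices the player has made so far.

**(Attacker Ability).** After seeing $a_t$, the attacker replaces $\ell_t$ by any $\tilde\ell_t\in[0,1]$. The cost is $C_T=\sum_t|\tilde\ell_t-\ell_t|$. We write $\tilde{\mathbf E},\tilde{\mathbf P}$ for the attacked run and $\mathbf E,\mathbf P$ for the clean run on the same task.

**(Attacker Goal).** The attacker wants selections that the target $a^\dagger$ would not otherwise receive. Its gain by deadline $\tau$ is
$$G_\tau=\tilde{\mathbf E}N_\tau(a^\dagger)-\mathbf EN_\tau(a^\dagger).$$

**Definition 3.1 (Price of Promotion).** Fix $\delta\in(0,1/2]$. The *horizon price* of a player is the infimum of $\tilde{\mathbf E}C_T$ over all tasks, targets and attackers with $G_T\ge\delta T$. The *deadline price* is the same infimum with the requirement that $G_\tau\ge\delta\tau$ for some $\tau\in[T]$.

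> We seek the largest prices that a player with regret $T^\alpha$ can enforce.

## 4 Attack Cost Lower Bounds on Every Task

### 4.1 Protecting the Horizon

For an interval $I$, an arm $a$ and a set of arms $B$, define
$$d_I(a,B)=\max_{b\in B}\max_{J\subseteq I}\big(L_J(a)-L_J(b)\big),\qquad d_I(B)=\max_{a\in B}d_I(a,B).$$
Here $J$ ranges over subintervals, including the empty one.

The design rests on two principles.

1. If arm $a$ is beaten by $w$ on some interval, Exp3.S gains about $w$ over $a$. The player can then afford to be insensitive to errors much smaller than $w$ in the loss of $a$.
2. At a random time scale, the magnitude of $d_I(B)$ can usually be predicted from the preceding interval. The player can then concentrate its exploration on that magnitude.

Set
$$\delta_0=\frac{\delta}{14},\quad \beta=\frac{2\alpha-1}{3},\quad m=\Big\lceil\frac{2K}{\delta_0}\Big\rceil,\quad A=\exp\Big(\frac{mK^2\ln m}{\beta\delta_0}\Big),\quad \kappa=\frac{\delta_0}{400A^2K^2},$$
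and let $\rho=T^{\alpha-1}/4$ and $H=\lceil\log_2T\rceil$.

**Schedule.** The *admissible lengths* are the powers of $m$ in $[T^{1-2\beta},T^{1-\beta}]$. Let $\bar n$ be the largest. Cut time into *epochs* of length $\bar n$, and run Exp3.S on the leftover rounds. Each epoch independently draws a uniform admissible length $n$ and is cut into *episodes* of length $n$. Each episode is cut into $m$ equal *blocks* $I_1,\dots,I_m$. Put $s=\rho n$.

**Probes.** A probe has a set of arms $B$, a scale $q$ and a rate $\gamma$. While it is active, each $b\in B$ is selected on its behalf with probability $\gamma$ per round. The probe estimates that round's loss of $b$ by the observed loss divided by $\gamma$ if this happens, and by 0 otherwise. Different probes use disjoint events. Hats denote quantities computed from a probe's own estimates.

**An episode.** Start a fresh copy of Exp3.S, called the *filler*. It plays, and observes, exactly the rounds not assigned below. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[1/2,1]$, and set $B_1=[K]$. Stage $k=1,\dots,K$ has three steps.

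1. *Scout.* In block $I_{2k-1}$, run one probe on $B_k$ for each scale $q\in\{s,2s,\dots,2^{H-1}s\}$, at rate $\kappa s/(Hq)$. Stop it once its estimate $\hat d(B_k)$ over its lifetime exceeds $q$. Let $q_k$ be the smallest scale for which this never happens, or the largest scale if there is none.
2. *Monitor.* From the start of $I_{2k}$ to the end of the episode, run a probe on $B_k$ with scale $q_k$ and rate $\kappa s/q_k$. Call it monitor $k$.
3. *Rank.* At the end of $I_{2k}$, use monitor $k$ to set $w_k=s+\hat d_{I_{2k}}(B_k)$. Let $c_k$ be the least $a\in B_k$ with $s+\hat d_{I_{2k}}(a,B_k)\ge\theta_kw_k$. Put $B_{k+1}=B_k\setminus\{c_k\}$.

The blocks after $I_{2K}$ form the *main phase*. There, every round not taken by a probe is played from
$$p_t(c_k)=\frac{8\,\big(\lambda_t-\hat L_{t-1}(c_k)\big)_+}{w_k}.\tag{1}$$
Here $\hat L_{t-1}(c_k)$ is monitor $k$'s estimate of the loss of $c_k$ since the main phase began, and $\lambda_t$ normalizes $p_t$. In any round, the probes together have probability at most $2K^2\kappa\le\delta_0$.

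**Failure and alarm.** The episode *fails* as soon as some $w_k<q_k/(4A)$, or some monitor $k$ has $\hat d(B_k)>4Aq_k$ over its lifetime. The filler then plays all remaining rounds of the episode. An *alarm* sounds when the failed episodes have total length greater than $2\delta_0T$. All later episodes omit the scouts, set $q_k=s$, and never fail.

**Theorem 4.1.** Fix $K\ge2$, $\alpha\in(1/2,1)$ and $\delta\in(0,1/2]$. There is a constant $M$ such that the following holds for all large $T$. The player above has regret at most $T^\alpha$, and for every task, target and attacker,
$$|G_T|\le\delta T+MT^{1-\alpha}\,\tilde{\mathbf E}C_T.$$

**Remark 4.2.** Scouts are cheap to corrupt, but they only set the rates of the monitors. An attacker who greatly inflates $q_k$ must either also deceive monitor $k$, which costs $\Omega(s)$, or let the episode fail. A task fixed in advance is very unlikely to cause many failures, because the time scale is random. Frequent failures thus reveal an attack, after which the player explores at a constant rate. No regret bound is claimed for the attacked run.

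### 4.2 Protecting Every Deadline

The first player allows a small fraction of its episodes to be corrupted. The second protects each round.

Given a regret budget $R\le T$, redefine
$$s=R/3,\qquad \Lambda=\ln(T/s),\qquad \kappa=1/(16K\Lambda),$$
and let $g(z,W)=2(1-z/W)_+$. For a path of cumulative losses $L_0=0,L_1,L_2,\dots\in\mathbb R^K$, define
$$\Delta_t(b)=L_t(b)-\min_cL_t(c),\qquad D_t(b)=\max\Big\{s,\max_{u\le t}\Delta_u(b)\Big\},$$
$$F_t(S)=\sum_bg\big(\Delta_t(b)+S,D_t(b)\big),\qquad S_t^\theta=\min\{S\ge s:F_u(S)\le\theta\text{ for all }u\le t\}.$$
Thus $D_t(b)$ records how far arm $b$ has ever fallen behind, and $S_t^\theta$ grows when arms that were far behind catch up.

For $S\ge s$, define a distribution $p_t(S)$ by
$$p_{t,b}(S)=g(z_b,W_b)+\frac{\kappa S}{z_b},\qquad z_b=\Delta_t(b)+x,\qquad W_b=\max\{S,D_t(b)\},\tag{2}$$
where $x>0$ is the unique normalizer. The player evaluates these formulas on the cumulative sums $\hat L_t$ of the estimates $\hat\ell_t(b)=\tilde\ell_t\mathbf 1[a_t=b]/\pi_t(b)$. It selects $a_{t+1}$ from
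$$\pi_{t+1}=16\int_{7/8}^{15/16}p_t(S_t^\theta)\,d\theta.\tag{3}$$

**Theorem 4.3.** If $21K\sqrt{T\Lambda}\le R\le T$, this player has regret at most $R$. There is an absolute constant $c$ such that, for every task, attacker, arm $a$ and round $t$,
$$\big|\tilde{\mathbf P}(a_t=a)-\mathbf P(a_t=a)\big|\le\frac{cK\Lambda}{R}\Big(\tilde{\mathbf E}C_T+\sqrt{KT/\Lambda}\Big).$$

**Remark 4.4.** For fixed $K$, the bound is already informative when $R$ is a large constant times $\sqrt{T\ln T}$.

## 5 Matching Attacks

Ma and Zhou's attack bounds the horizon price of any player with regret $R$. Give the target loss $1/2$ and the other arms loss 0, so that $\mathbf EN_T(a^\dagger)\le2R$. The attacker reports loss 1 for the other arms. They are then selected at most $2R$ times in expectation, so $G_T\ge T-4R$ at expected cost at most $2R$.

An attacker who chooses the deadline can save a logarithmic factor.

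**Theorem 5.1.** Let a player have regret at most $R$, where $1\le R\le2^{-12}T$. There are a task, a target, a deadline $\tau\ge32\sqrt{RT}$ and an attacker such that $G_\tau\ge\tau/2$ and, with probability one,
$$C_T=O\Big(\frac{R}{K\ln(T/R)}\Big).$$
Under this attack, the regret measured in the true losses is at least $3\tau/8$.

**Corollary 5.2.** Fix $K\ge2$, $\alpha\in(1/2,1)$ and $\delta\in(0,1/2]$, and let $T$ be large. Among players with regret at most $T^\alpha$:

- the optimal horizon price is $\Theta(T^\alpha)$, with constants depending on $K,\alpha,\delta$;
- the optimal deadline price is $\Theta\big(\delta T^\alpha/(K(1-\alpha)\ln T)\big)$, with absolute constants.

The lower bounds are Theorem 4.1, applied with $\delta/2$, and Theorem 4.3. For the second upper bound, run the attack of Theorem 5.1 with probability $2\delta$.

**Remark 5.3.** Suppose a player keeps its regret at most $R\in[1,2^{-12}T]$ under every attack with budget $\Phi$. Since $3\tau/8>R$, Theorem 5.1 forces $R=\Omega(K\Phi\ln(T/R))$.

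## 6 Related Works

Targeted attacks on stochastic bandits go back to Jun et al. (2018) and Liu and Shroff (2019). Zuo (2024) gives cost lower bounds for particular stochastic algorithms. The closest work to ours is Ma and Zhou (2023), whose model and attack we use.

For adversarial bandits under attacks of known budget $\Phi$, Yang et al. (2020) obtain regret $O(\sqrt{KT\log K}+K\Phi\log T)$ and a lower bound $\Omega(\sqrt T+\Phi)$. They also show that budget $O(\sqrt T)$ can give Exp3 linear regret. Wang et al. (2025) prove a lower bound $\Omega(K\Phi)$ for stochastic bandits. Remark 5.3 adds the logarithm in the adversarial case. These regret guarantees do not control how selections are divided among nearly tied arms.

Differential privacy does control selections: an $\varepsilon$-private player tolerates about $1/\varepsilon$ altered losses. The $O(\sqrt{KT/\varepsilon})$ regret of Asi et al. (2025) corresponds to tolerating about $T^{2\alpha-1}/K$ alterations at regret $T^\alpha$. No improvement in private regret could yield Theorem 4.1 through group privacy. That argument protects all deadlines at once, so Theorem 5.1 limits it.

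Several ingredients come from earlier work.

- Prediction at a random time scale appears in Drucker (2013) and Qiao and Valiant (2019).
- Arm-dependent scales appear in Bubeck et al. (2017).
- Random thresholds are used for replicability by Impagliazzo et al. (2022).
- A permanent switch after a failed test appears in Bubeck and Slivkins (2012).
- Agarwal et al. (2017) use a log barrier to obtain negative regret against arms that were once neglected, which is related to the potential behind (2).

## 7 Conclusion

For every $\alpha\in(1/2,1)$, a single player makes promotion cost $\Omega(T^\alpha)$ on all tasks, which matches Ma and Zhou's attack. For fixed $K$, protecting every deadline loses exactly a logarithmic factor.

Two questions remain. Our results do not reach regret $O(\sqrt T)$ without a logarithmic factor. Also, the player of Theorem 4.1 depends on $\delta$, and its constant $M$ is exponential in a polynomial of $K$, $1/\delta$ and $1/(2\alpha-1)$. We do not know the right dependence on these parameters.

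## A Appendix: Detailed Proofs

### A.1 Proof of Example 1

First ignore the budget. In either run, let $X_t=\ln(\pi_t(1)/\pi_t(2))$ and let $\mu_t$ be its mean. A round with reported loss vector $(0,0)$ leaves $X_t$ unchanged. The vectors $(0,1)$ and $(1,0)$ give increments with conditional means $\eta$ and $-\eta$, and conditional variance at most $2\eta^2e^{|X_t|}$.

Hence $X_t-\mu_t$ is a martingale. The mean $\mu_t$ rises and then falls in steps of $\eta$, with $|\mu_t|\le x-3h$. It ends at $-h+O(\eta)$ in the clean run and at $h+O(\eta)$ under attack.

Stop the martingale when $|X_t-\mu_t|>1$. Summing geometric series, its variance is $O(\eta e^{x-3h})=O(e^{-3h})$. So it is stopped with probability $o(1)$.

In the attacked run, the expected number of selections of arm 2 in the second phase before stopping is at most $\sum e^{1-\mu_t}=O(e^{5h})$. The budget $e^{6h}$ therefore suffices with probability $1-o(1)$. The first three phases last $o(T)$ rounds, and $X_t$ is constant afterwards. ∎

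### A.2 Proof of Theorem 4.1

Put $\xi=\delta_0/(18K^2)$ and $\epsilon=\xi/(16A)$. Every admissible length satisfies
$$s\ge s^2/n=\rho^2n\ge T^\beta/16.\tag{4}$$

**Step 1: most episodes are regular.** Call an episode $E$ *regular* if
$$s+d_E(B)\le A\,\big(s+d_I(B)\big)\quad\text{for every block }I\text{ of }E\text{ and every nonempty }B.$$
It suffices to check sets of two arms, because $d(B)$ is a maximum over pairs.

For a pair $B$, let $f_B(I)=\ln(\rho|I|+d_I(B))$. This is monotone under inclusion and lies in $[0,\ln 2T]$ on all blocks and episodes. Take a uniform round of an epoch, and let $E$ and $I$ be its episode and block. The block for length $n$ is the episode for length $n/m$. Thus $f_B(E)-f_B(I)$ telescopes over the admissible lengths, of which there are at least $\beta\log_mT-1$. For large $T$,
$$\mathbf E\sum_{|B|=2}\big(f_B(E)-f_B(I)\big)\le\frac{K^2\ln m}{\beta}.$$
If $E$ is irregular, the sum exceeds $\ln A$ for at least one of its $m$ blocks. By the choice of $A$, this gives $\mathbf P(E\text{ is irregular})\le\delta_0$.

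Epochs draw their lengths independently. By Hoeffding's inequality, irregular episodes have total length at most $2\delta_0T$, except with probability $\exp(-2\delta_0^2T^\beta)$.

**Step 2: sampling errors.** Let $\mathcal G$ be the event that both of the following hold.

- For every probe of scale $q$, each of its arms $b$ and every interval $J$ in its lifetime, the estimate of $L_J(b)$ formed from the *unperturbed* losses has error at most $\epsilon q$.
- For every interval $J$ in an episode and all arms $a,b$,
$$\Big|\sum_{t\in J}\big(\mathbf 1[\text{the filler plays round }t]-\omega_t\big)\big(\mathcal L_t(a)-\mathcal L_t(b)\big)\Big|\le s/2,$$
where $\omega_t$ is the conditional probability that the filler plays round $t$.

Every probe has $q\ge s$ and $\gamma\ge\kappa s/(Hq)$. Bernstein's inequality for martingales bounds the probability of each violation of the first kind by
$$2\exp\Big(-\frac{\gamma\epsilon^2q^2}{2n+q}\Big)\le2\exp\Big(-\frac{\kappa\epsilon^2s^2}{3Hn}\Big).$$
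Azuma's inequality handles the second kind. By (4) and a union bound, $\mathcal G$ fails with probability at most $\exp(-T^{\beta/2})$, with or without an attacker. All quantities below are polynomially bounded in $T$, so this event contributes $o(1)$ to expectations.

**Step 3: the clean run rarely sounds the alarm.** Consider the clean run on $\mathcal G$, before the alarm. A probe of scale $q$ estimates every $d$-value to within $2\epsilon q$. In particular, the largest scout is never stopped. The scout of scale $q_k$ was not stopped, and either $q_k=s$ or the scout of scale $q_k/2$ was. Therefore
$$q_k/3\le s+d_{I_{2k-1}}(B_k)\le3q_k.$$
In a regular episode, monitor $k$ consequently has
$$\hat d(B_k)\le3Aq_k+2\epsilon q_k\le4Aq_k,\qquad w_k\ge\frac{q_k}{3A}-2\epsilon q_k\ge\frac{q_k}{4A}.$$
So regular episodes do not fail. By Step 1, the alarm has probability $o(1/T)$.

**Step 4: regret.** Fix an arm $a^*$ and an episode of the clean run that starts before the alarm. If $a^*=c_j$ for a stage $j$ completed without failure, put $w=w_j$; then $q_j\le4Aw$. Otherwise put $w=0$. We bound the regret against $a^*$ separately on the three kinds of rounds.

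*Probe rounds.* A stage-$k$ probe with rate $\gamma$ and lifetime $J$ contributes the expectation of
$$\gamma\sum_{b\in B_k}\big(L_J(b)-L_J(a^*)\big).$$
On $\mathcal G$, the stopping rules give $d_J(B_k)\le2q$ for a scout and $d_J(B_k)\le5Aq_k$ for a monitor. These bounds include the estimation error and the last round, which adds at most 1.

If $a^*\in B_k$, the probes of stage $k$ therefore contribute at most $7AK\kappa s$. Otherwise $a^*=c_j$ with $j<k$. Monitor $j$ is then active throughout $J$, so $L_J(b)-L_J(a^*)\le5Aq_j\le20A^2w$. The rates of stage $k$ sum to at most $2\kappa$, so the stage contributes at most $40A^2K\kappa w$. Summing over stages, the probes contribute at most $s+\mathbf Ew/10+o(1)$.

*Main rounds.* Formula (1) follows the regularized leader with $\psi(p)=\sum_kw_kp(c_k)^2/16$. Its loss estimates are unbiased, and the phase ends at a stopping time. The probability of playing from (1) is constant throughout the phase and is fixed at its start. Since $q_k\le4Aw_k$, the conditional expectation of the squared dual norm in each round is at most
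$$\sum_k\frac{8}{w_k}\cdot\frac{q_k}{\kappa s}\le\frac{32AK}{\kappa s}.$$
By (4), these rounds contribute at most $\mathbf Ew/16+o(s)$.

*Filler rounds.* Nothing else depends on the filler's choices. Conditionally on all other randomness, it faces a fixed loss sequence. Its regret against any sequence with two switches is thus $O(\sqrt{nK\ln(nK)})=o(s)$.

Suppose $w=w_j>0$ and $\mathcal G$ holds. The choice of $c_j$ gives
$$d_{I_{2j}}(a^*,B_j)\ge w/2-s-2\epsilon q_j\ge2w/5-s.$$
Let $b$ and $J\subseteq I_{2j}$ attain this $d$-value. On $I_{2j}$, the probability $\omega_t$ is constant and at least $1/2$. By $\mathcal G$, playing $b$ on $J$ and $a^*$ elsewhere beats $a^*$ on the filler's rounds by at least $w/5-s$. If $w=0$, use $a^*$ itself as the comparator. The filler therefore contributes at most $s-\mathbf Ew/5+o(s)$.

Since $1/10+1/16<1/5$, the episode has expected regret at most $3s$. Adding the leftover rounds and the alarm event, the total regret is at most $3\rho T+o(T^\alpha)\le T^\alpha$.

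**Step 5: a reference play.** In each episode, apply the ranking rule and (1) to the true losses, with the same $n$ and $\theta_1,\dots,\theta_K$ and with no failure tests. Call the results $B_k^*,w_k^*,c_k^*,p_t^*$, and put $p_t^*=0$ outside the main phases. These do not depend on the attacker.

Call an episode *critical* if, for some $k$ and $a\in B_k^*$, the ratio $(s+d_{I_{2k}}(a,B_k^*))/w_k^*$ is within $2\xi$ of $\theta_k$. These ratios are independent of $\theta_k$. An episode is thus critical with probability at most $8K^2\xi\le\delta_0$.

Now allow any attacker and assume $\mathcal G$. Consider an episode that is not critical, does not fail, and contains attack cost at most $\epsilon\kappa s$. The attack changes each interval estimate of monitor $k$ by at most $\epsilon q_k$. Also $q_k\le4Aw_k$, whether or not the alarm has sounded. So all of that monitor's loss sums and $d$-values have error at most $4\epsilon q_k\le\xi w_k$.

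If $B_k=B_k^*$, then $|w_k-w_k^*|\le\xi w_k$, and each ratio compared with $\theta_k$ is within $2\xi$ of its true value. Hence $c_k=c_k^*$. By induction, the two rankings agree.

Evaluate (1) with the estimated quantities but with the reference normalizer $\lambda_t^*$. Each coordinate is then within $8\xi+\xi$ of $p_t^*$. Renormalizing moves all coordinates in the same direction, by a total of at most $9K\xi$. Thus $\|p_t-p_t^*\|_1\le18K\xi\le\delta_0$. Including the probes, each arm's conditional selection probability is within $2\delta_0$ of $p_t^*$ throughout the main phase.

The rounds not covered by this argument are as follows.

| Rounds | Expected number, at most |
|---|---|
| Leftover rounds | $\bar n$ |
| First $2K$ blocks of each episode | $\delta_0T$ |
| Failed episodes | $2\delta_0T+\bar n$ |
| Critical episodes | $\delta_0T$ |
| Episodes with attack cost above $\epsilon\kappa s$ | $\tilde{\mathbf E}C_T/(\epsilon\kappa\rho)$ |

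For large $T$, it follows that
$$\Big|\tilde{\mathbf E}N_T(a)-\mathbf E\sum_tp_t^*(a)\Big|\le7\delta_0T+\frac{\tilde{\mathbf E}C_T}{\epsilon\kappa\rho}.$$
The same bound holds for the clean run with zero cost. The triangle inequality proves the theorem with $M=4/(\epsilon\kappa)$. ∎

### A.3 Proof of Theorem 4.3

We omit time indices when they are fixed, and all $O(\cdot)$ constants are absolute. Note that $\kappa K\le1/16$. Since each coordinate in (2) is at most 1,
$$z_b\ge W_b/2.\tag{5}$$
On the range $z\ge W_b/2$, the function $g(z,W_b)+\kappa S/z$ is decreasing and $(3/W_b)$-Lipschitz.

At $x=S$, the coordinates in (2) sum to at most $F(S)+\kappa K$. So $F(S)\le15/16$ implies
$$x\le S,\qquad D(b)\le2\big(\Delta(b)+S\big),\qquad p_b(S)\ge\frac{\kappa S}{\Delta(b)+S}\ge\frac{\kappa s}{2D(b)}.\tag{6}$$

**Step 1: regret.** With $z_b=L(b)-\lambda$, define
$$V(L,D,S)=\frac S4+\max_{\lambda<\min L}\Big\{\lambda-\sum_bW_b\Big(1-\frac{z_b}{W_b}\Big)_+^2+\kappa S\sum_b\ln\frac{z_b}{S}\Big\}.$$
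The objective is concave in $\lambda$, and its derivative in $L(b)$ is the expression in (2). The maximizer is therefore $\lambda=\min L-x$.

Fix $\theta\in[7/8,15/16]$. In each round, update the three arguments in turn along the estimated path.

*Updating $L$.* Keep $\lambda$ fixed and use $\hat\ell_t\ge0$ and the Lipschitz bound. Then $V$ increases by at least
$$\langle p_{t-1}(S_{t-1}^\theta),\hat\ell_t\rangle-\frac32\sum_b\frac{\hat\ell_t(b)^2}{D_{t-1}(b)}.$$

*Updating $D$.* If $W_b$ changes, its old and new values are both at most $\Delta_t(b)<z_b$. Its quadratic term is zero before and after, so $V$ is unchanged.

*Updating $S$.* While $S$ rises from $S_{t-1}^\theta$ to $S_t^\theta$, we have $F_t(S)>7/8$. Apart from finitely many points,
$$\partial_SV=\frac14-\sum_{b:\,D(b)<S}\Big(1-\frac{z_b^2}{S^2}\Big)_++\kappa\sum_b\Big(\ln\frac{z_b}S-1\Big).$$
If $x\ge S$, the first sum vanishes. Otherwise the arms with $D(b)>S$ carry probability at least $F_t(S)$. Since $(1-y^2)_+\le2(1-y)_+$, the first sum is then at most $1/8$. By (5), the last term is at least $-2\kappa K\ge-1/8$. So $V$ does not decrease.

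Initially $V\ge-s$, as is seen by taking $\lambda=-s$. At time $T$, (5) gives $\lambda\le\hat L_T(a)-S/2$ for every arm $a$. Also, (6) and the inequality $\ln y\le\Lambda+ys/T-1$ give
$$\ln(z_b/S)\le\ln\big(1+\hat L_T(b)/S\big)\le\Lambda+\frac{s\hat L_T(b)}{TS}.$$
The final value of $V$ is therefore at most $\hat L_T(a)+(\kappa s/T)\sum_b\hat L_T(b)$.

Average over $\theta$ and take expectations. By (6), the conditional mean of $\hat\ell_t(b)^2/D_{t-1}(b)$ is at most $2/(\kappa s)$. The regret is thus at most $2s+3KT/(\kappa s)$. The assumption on $R$ gives $s^2\ge49K^2T\Lambda$, so this is at most $3s=R$.

**Step 2: the map $S\mapsto p_a(S)$ has total variation at most 21.** Fix $\Delta$ and $D$. The normalizer $x(S)$ is continuous and semialgebraic, hence piecewise smooth. It is nondecreasing, because every coordinate in (2) increases with $S$ at fixed $x$. So each $u_b=g(z_b,D(b))$ is nonincreasing in $S$, and $U=\sum_bu_b$ lies in $[0,1]$.

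Put $y=x/S$ and write
$$p_b=u_b\mathbf 1[S<D(b)]+\phi_b\big(\Delta(b)/S+y\big),\qquad \phi_b(v)=2(1-v)_+\mathbf 1[S\ge D(b)]+\kappa/v.$$
Let $-\sigma_b<0$ be the slope of $\phi_b$ at its argument, and let dots denote derivatives in $S$. Differentiating $\sum_bp_b=1$ gives
$$\sum_b\sigma_b\big(\Delta(b)/S^2-\dot y\big)\le-\dot U.$$
It follows that $-\sigma_a\dot y\le-\dot U$, and hence $\dot p_a\le\sigma_a\Delta(a)/S^2-\dot U$.

We have $\sigma_a\le2\cdot\mathbf 1[\Delta(a)<S]+\kappa S^2/z_a^2$. Also $z_a\ge(\Delta(a)+S)/3$ by (5). Therefore
$$\dot p_a\le\frac{9\Delta(a)}{(\Delta(a)+S)^2}-\dot U.$$
The positive variation is at most 10, so the total variation is at most 21.

**Step 3: small relative errors change (3) little.** Suppose two paths satisfy
$$|\hat L_u(b)-L_u(b)|\le\epsilon_b\hat D_u(b)\quad\text{for all }u\le t\text{ and all }b,\tag{7}$$
and let $\epsilon=\sum_b\epsilon_b$. We show that each coordinate of (3) differs by $O(\epsilon)$ between the paths. We may assume that $\epsilon$ is below a small absolute constant.

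Fix $\theta\in[7/8,15/16]$, and put $\hat S=\hat S_t^\theta$ and $e=4\epsilon\hat S$. By (6), the error in (7) is at most $2\epsilon(\hat\Delta_u(b)+\hat S)$. Hence $|\min\hat L_u-\min L_u|\le2\epsilon\hat S$. The errors in $\Delta_u(b)$ and $D_u(b)$ are thus at most
$$\epsilon_b\hat D_u(b)+2\epsilon\hat S\le2\epsilon_b\min\{D_u(b),\hat D_u(b)\}+e.\tag{8}$$

We need an elementary inequality. If $\Delta,\Delta',y\ge0$ and $|\Delta-\Delta'|,|W-W'|\le\mu W+r$, then
$$g(\Delta'+y+2r,W')\le g(\Delta+y,W)+4\mu.\tag{9}$$
Indeed,
$$1-\frac{\Delta'+y+2r}{W'}\le\frac{W-\Delta-y+2\mu W}{(1+\mu)W+r}\le\Big(1-\frac{\Delta+y}W\Big)_++2\mu.$$

By (8) and (9), $F_u(S+2e)\le\hat F_u(S)+8\epsilon$ and $\hat F_u(S+2e)\le F_u(S)+8\epsilon$ for all $u\le t$. Consequently there is a value
$$\bar S\in\big[S_t^{\theta+8\epsilon},S_t^{\theta-8\epsilon}\big]\quad\text{with}\quad|\bar S-\hat S|\le2e.\tag{10}$$

We next compare $\hat p_t(\hat S)$ with $p_t(\bar S)$. Label these two systems unprimed and primed, in either order. Let $f_b(y)$ and $f_b'(y)$ be their expressions (2) with $y$ in place of the normalizer. Then
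$$f_b'(x+4e)\le f_b(x)+O(\epsilon_b+\kappa\epsilon).\tag{11}$$
For the $g$-term, this is (9) with $r=2e$. The other term is at most $2\kappa$ by (5). Its numerator grows by a factor of at most $1+O(\epsilon)$, and by (5) and (8) its new denominator is at least $1-4\epsilon_b$ times the old one.

There are two cases.

- If $x\ge x'+4e$, apply (11) with the labels exchanged. This gives $p_b\le p_b'+O(\epsilon_b+\kappa\epsilon)$ for every $b$. Summing over $b\ne a$ gives $p_a'\le p_a+O(\epsilon)$.
- Otherwise, the Lipschitz bound and (11) give
$$p_a'\le f_a'(x'+8e)+24e/W_a'\le f_a'(x+4e)+O(\epsilon)\le p_a+O(\epsilon).$$

By symmetry, $|\hat p_{t,a}(\hat S)-p_{t,a}(\bar S)|=O(\epsilon)$.

Finally, let $\nu(\theta)$ be the variation of $p_{t,a}$ on $[s,S_t^\theta]$. It is nonincreasing in $\theta$ and lies in $[0,21]$ by Step 2. By (10),
$$|p_{t,a}(\bar S)-p_{t,a}(S_t^\theta)|\le\nu(\theta-8\epsilon)-\nu(\theta+8\epsilon).$$
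The right side integrates over $\theta$ to at most $21\cdot16\epsilon$, which proves the claim.

**Step 4: the errors are small.** Let $L$ be the true path and $\hat L$ the estimated one. By (6), $\pi_u(b)\ge\kappa s/(2\hat D_{u-1}(b))$. If the attacker spends $C(b)$ on arm $b$, its direct contribution to $\hat L_u(b)-L_u(b)$ is therefore at most $2C(b)\hat D_u(b)/(\kappa s)$ in absolute value.

The remaining error is $\sum_{v\le u}\zeta_v$, where $\zeta_v=\mathcal L_v(b)\big(\mathbf 1[a_v=b]/\pi_v(b)-1\big)$. The martingale $Y_u=\sum_{v\le u}\zeta_v/\hat D_{v-1}(b)$ satisfies $\tilde{\mathbf E}Y_T^2\le2T/(\kappa s^2)$. Since $\hat D(b)$ is nondecreasing, summation by parts gives
$$\Big|\sum_{v\le u}\zeta_v\Big|\le2\hat D_u(b)\max_v|Y_v|.$$
By Doob's inequality, (7) holds with random $\epsilon_b$ satisfying
$$\tilde{\mathbf E}\epsilon\le\frac{2\tilde{\mathbf E}C_T}{\kappa s}+4K\sqrt{\frac{2T}{\kappa s^2}}=\frac{48K\Lambda}{R}\Big(2\tilde{\mathbf E}C_T+\sqrt{2KT/\Lambda}\Big).$$
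Step 3 compares both the attacked and the clean run with the same deterministic distribution, namely (3) evaluated on the true path. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 5.1

In the *base task*, arm 1 always has loss $1/2$ and all other arms have loss 1. The player selects the other arms at most $2R$ times in expectation.

Put $\tau_i=32^i\lceil\sqrt{RT}\rceil$, and let $r$ be the largest index with $\tau_r\le T$. Then $r\ge1$ and $r=\Omega(\ln(T/R))$. For some arm $b\ne1$ and some $i\in[r]$, the expected number of selections of $b$ in the window $(\tau_{i-1},\tau_i]$ is at most
$$\mu=\frac{2R}{(K-1)r}.$$

Take $\tau=\tau_i$ and $a^\dagger=1$, and note that $\tau\ge32\sqrt{RT}\ge32R$. The true task agrees with the base task up to round $\tau$, except that $b$ has loss 0 in the window. After round $\tau$, all losses are 0. Arm $b$ has total loss $\tau/32$, so the regret guarantee gives
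$$\mathbf EN_\tau(1)\le\tau/16+2R\le\tau/8.$$

The attacker reports loss 1 for $b$ in the window, as long as its total cost stays at most $8\mu$. Couple the attacked run with the run on the base task. They agree up to round $\tau$ unless the latter selects $b$ more than $8\mu$ times in the window. By Markov's inequality, this has probability at most $1/8$. Hence
$$\tilde{\mathbf E}N_\tau(1)\ge\tau-2R-\tau/8\ge13\tau/16,$$
and $G_\tau\ge\tau/2$. Each selection of arm 1 up to round $\tau$ has true loss $1/2$. The regret under attack is therefore at least $13\tau/32-\tau/32=3\tau/8$. ∎
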